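\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Stationary action on every horizon: continuous solutions of two point boundary value problems for the cubic wave equation on boxes of dimension at least three}
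\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two point boundary value problem for the cubic wave equation, focusing or defocusing, is shown to be solvable on every time horizon, on every rectangular box of dimension at least three with Dirichlet boundary conditions. The end configurations may be of any size. They are subject only to a summability condition that holds for all smooth compactly supported functions. No Diophantine condition is imposed, although the linear problem can be unsolvable for smooth data on a residual set of horizons. There are infinitely many solutions, and away from the end times they approximate any prescribed path in negative Sobolev norms. The solutions are continuous, have absolutely convergent eigenfunction expansions, and are determined by their Cauchy data. Their energy need not be finite, and for some admissible data it cannot be. The construction cancels residuals by resonant interactions of high frequency standing waves, whose frequencies are supplied by Ratner's theorem or by the arithmetic of indefinite quadratic forms. As an application, free vibrations of every minimal period are obtained on the same boxes.
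\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamilton's action principle selects the motions of a conservative system from among the paths that join two given configurations in a given time. It does not say that such a motion exists. Behind it lies a two point boundary value problem (TPBVP):
\begin{center}
\parbox{11.5cm}{\centering\em given two configurations and a horizon, is the action stationary along some path that joins them?}
\end{center}
Dower and McEneaney \cite{DM17,DM19} developed stationary action into a method for solving such problems for linear wave equations, with the aim of reaching arbitrary horizons. The question is taken up here for the cubic wave equation
\begin{equation}
\ddot u=-\Lambda u-\kappa u-\lambda u^3,
\label{eq:wave}
\end{equation}
in which $-\Lambda$ is the Dirichlet Laplacian on a box $X\doteq(0,L_1)\times\cdots\times(0,L_d)$, $d\ge3$, and $\kappa,\lambda\in\R$.

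For $\lambda=0$, the answer depends on the arithmetic of the horizon. This goes back to Bourgin and Duffin \cite{BD39}, see also \cite{GKCW23} and Remark \ref{rem:linear}. In finite dimensions, Bolle \cite{Bol99} showed that an even superquadratic potential gives infinitely many solutions on every horizon. For nonlinear wave equations, the closest results retain an arithmetic hypothesis. Ben-Naoum \cite{BN96} treats the Dirichlet problem for a semilinear string under conditions on a winding number. In the related periodic problem, Rabinowitz \cite{Rab78} obtains large free vibrations of a string for periods commensurable with its length. In higher dimensions, smooth periodic solutions of small amplitude exist for Cantor sets of periods \cite{Bou95,GP09}. Ficek and Maliborski \cite{FM24} give evidence that a cubic string has free vibrations of every period.

It is shown here that, for $\lambda\ne0$, the TPBVP for \eqref{eq:wave} has infinitely many continuous solutions on {\em every} horizon, for sufficiently regular end configurations of any size (Theorem \ref{thm:main}). The energy of these solutions may be infinite.

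No small divisor is inverted in the proof. A Fourier coefficient of the residual of an approximate solution is instead cancelled by three new standing waves, whose frequencies sum to the frequency concerned. The new waves vanish at both end times, so the boundary conditions are preserved exactly. The use of high frequencies to cancel low frequency errors, while a reserve of mean square is gradually spent, comes from convex integration \cite{DS13}. For dispersive equations, such cancellations underlie the non-uniqueness results of Christ \cite{Chr05} and of Qu and Zhang \cite{QZ26}. Here the construction must converge in a class in which the Cauchy problem has unique solutions, and each new wave must satisfy its own equation. Its frequency is therefore confined to a thin neighbourhood of a hyperboloid. When the symbol of the wave operator is an irrational quadratic form, suitable frequencies come from Ratner's theorem, much as in Gorodnik's extension \cite{Gor04} of Margulis' theorem on the Oppenheim conjecture. When the form is rational, its values are discrete and cannot be tuned. The new waves are then balanced by trees of further waves, and congruence obstructions are bypassed by finitely many reference waves. This second mechanism is used in both cases.

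The main result and a notion of approximate solution are set out in Section \ref{sec:exact}. The frequencies are constructed in Section \ref{sec:freq}, and are used to cancel residuals in Section \ref{sec:net}. The TPBVP is solved in Section \ref{sec:TPBVP}, and Section \ref{sec:conc} records what remains open. As for notation, $\N\doteq\{1,2,\dots\}$, $\T\doteq\R/2\pi\Z$ and $D\doteq d+1$. Coordinates on $\R^D$ are numbered from $0$ to $d$, with unit vectors $\varepsilon_i$, coordinatewise product $\circ$, and $\one\doteq(1,\dots,1)$. Integer vectors with no zero coordinate form $\Z_*^D$. A {\em reflection} changes the signs of some, possibly none, of the coordinates.

\section{Exact and approximate solutions}
\label{sec:exact}

\subsection{The two point boundary value problem}

Given a horizon $T>0$, rescale $[0,T]\times\overline X$ to $[0,\pi]^D$, with coordinates $\theta=(\theta_0,\theta')$ and $\theta_0=\pi t/T$. Put $\beta_0\doteq-(\pi/T)^2$ and $\beta_i\doteq(\pi/L_i)^2$ for $i\ge1$. The eigenfunctions and eigenvalues of $\Lambda$ are
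\[
\varphi_n\doteq\prod_{i=1}^d\sqrt2\,\sin(n_i\theta_i),\qquad
\omega_n^2\doteq\sum_{i=1}^d\beta_in_i^2,\qquad n\in\N^d.
\]
For $z=\sum z_n\varphi_n$, let $\|z\|_{-s}^2\doteq\sum\omega_n^{-2s}z_n^2$, and let $H^{-s}$ be the corresponding Hilbert space. The admissible end configurations are
\[
\cD\doteq\Big\{z\ \Big|\ \sum_n(\omega_n|z_n|)^{1/4}<\infty\Big\}.
\]
By H\"older's inequality, $\cD$ contains the domain of $\Lambda^{r/2}$ for $r>1+7d/2$. In particular, it contains $C_c^\infty(X)$.

A {\em solution} of \eqref{eq:wave} on $[0,T]$ is a real function $u=\sum u_n(t)\varphi_n$ with $u_n\in C^2[0,T]$ and
\begin{equation}
\sum_n\|u_n\|_\infty<\infty,\qquad
\ddot u_n+\omega_n^2u_n=-(\kappa u+\lambda u^3)_n,\quad n\in\N^d.
\label{eq:sol}
\end{equation}
It is continuous on $[0,T]\times\overline X$, vanishes on $\partial X$, and satisfies \eqref{eq:wave} in distributions.

\begin{theorem}
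\label{thm:main}
Let $d\ge3$, $L_1,\dots,L_d>0$, $\kappa\in\R$ and $\lambda\ne0$. Given any $T>0$ and $z^0,z^T\in\cD$, equation \eqref{eq:wave} has infinitely many solutions with
\begin{equation}
u(0)=z^0,\qquad u(T)=z^T.
\label{eq:TPBVP}
\end{equation}
Moreover, given $s>0$, $g\in C([0,T];H^{-s})$ and $\eps\in(0,T/2)$, there are such solutions, of arbitrarily large norm in $L^2((0,T)\times X)$, for which
\begin{equation}
\|u(t)-g(t)\|_{-s}<\eps\qquad\forall\ t\in[\eps,T-\eps].
\label{eq:shadow}
\end{equation}
\end{theorem}

\begin{remark}
Absolutely convergent Fourier series form a Banach algebra, on which the multiplier $\sin(\omega_nt)/\omega_n$ has norm at most $|t|$. By Duhamel's formula and Gronwall's inequality, a solution is therefore determined by its Cauchy data. The increment of the action under a variation of finitely many $u_n$ is well defined even if the energy is infinite. The equations in \eqref{eq:sol} state that the action is stationary under such variations with fixed ends.
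\hfill$\square$
\end{remark}

\subsection{Paths and residuals}

Write $\Box\doteq\partial_t^2+\Lambda$, and define
\[
\psi_k\doteq\prod_{i=0}^d\sqrt2\,\sin(k_i\theta_i),\qquad
q(x,y)\doteq\sum_{i=0}^d\beta_ix_iy_i,\qquad q(x)\doteq q(x,x),
\]
so that $\Box\psi_k=q(k)\psi_k$ for $k\in\Z^D$. Functions are considered on $[0,\pi]\times\T^d$, and $\av{\cdot}$ denotes the mean over this set. A function is called {\em odd} if it is real and odd in each of $\theta_1,\dots,\theta_d$. For $v=\sum_{n\in\Z^d}v_{(n)}(\theta_0)e^{\mathrm in\cdot\theta'}$ with continuous coefficients, and a fixed $s>0$, put
\[
\|v\|\doteq\sum_n\|v_{(n)}\|_\infty,\quad
[v]\doteq\sum_n\|v_{(n)}\|_\infty^{1/4},\quad
|v|_s\doteq\sum_n(1+|n|)^{-s}\|v_{(n)}\|_\infty.
\]
Then $|v|_s\le\|v\|\le[v]^4$. The functional $[\,\cdot\,]$ is subadditive and submultiplicative, and defines a complete metric. For odd $v$, put
\[
\wh v(k)\doteq\av{v\psi_k},\qquad \Phi(v)\doteq\sum_{k\in\N^D}|\wh v(k)|^{1/4}.
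\]
The functional $\Phi$ is subadditive, and $[v]\le C\Phi(v)$.

A {\em path} is an odd function $U$ with $C^2$ coefficients and $[U]+[\Box U]<\infty$. Its {\em ends} are its values at $\theta_0=0,\pi$. Given a parameter $M$ with $M/\lambda>0$, define the {\em residual} $\cR$ and the {\em detuning} $\delta$ by
\[
\cR(U)\doteq U+M^{-1}\Box U+\cN(U),\quad
\cN(U)\doteq U^3-3\av{U^2}U,\quad
\delta(k)\doteq1+\frac{q(k)}M.
\]
The subtraction in $\cN$ is the familiar Wick ordering. By substitution,
\begin{equation}
\cR(U)=0,\quad\av{U^2}=\mu_*\doteq\tfrac13(1-\kappa/M)
\quad\Longrightarrow\quad (M/\lambda)^{1/2}U\text{ satisfies \eqref{eq:wave}}.
\label{eq:target}
\end{equation}

For $R\ge1$, let $S_R\doteq\{k\in\N^D\mid |q(k)+M|\le R\}$, and define
\[
\Pi_Rv\doteq\sum_{k\in S_R}\wh v(k)\psi_k,\qquad
\cG_Rv\doteq\sum_{k\in\N^D\setminus S_R}\frac{\wh v(k)}{q(k)+M}\,\psi_k
\]
for odd $v$ with $[v]<\infty$. For fixed $n$, the numbers $q((k_0,n))$, $k_0\ge0$, are $|\beta_0|$-separated. Counting them, and applying the Cauchy--Schwarz and Bessel inequalities in $k_0$, gives
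\begin{equation}
\Phi(\Pi_Rv)\le CR\,[v],\qquad [\cG_Rv]\le CR^{-1/8}[v],
\label{eq:G}
\end{equation}
with $C$ independent of $M$ and $R$. Moreover, $(\Box+M)\cG_Rv=v-\Pi_Rv$, so $\cG_Rv$ is a path with zero ends. Submultiplicativity gives
\begin{equation}
[\cN(v)-\cN(v')]\le C([v]+[v'])^2[v-v'].
\label{eq:Lip}
\end{equation}
With $M$ fixed, a sequence of odd functions $h_m$ is {\em negligible} if $\sup_m[h_m]<\infty$ and $\Phi(\Pi_Rh_m)\to0$ for every $R$.

\begin{lemma}
\label{lem:clean}
Let $U_m$ be paths with $\sup_m[U_m]<\infty$ and $\cR(U_m)=r_m+h_m$, where $h_m$ is negligible. Then there are paths $V_m$ with zero ends such that $[V_m]\to0$ and $\Phi(\cR(U_m+V_m)-r_m)\to0$.
\end{lemma}

\begin{proof}
Put $H_m(V)\doteq h_m+\cN(U_m+V)-\cN(U_m)$. By \eqref{eq:G} and \eqref{eq:Lip}, $R$ can be fixed so that $V\mapsto-M\cG_RH_m(V)$ is a $\frac12$-contraction of $\{V\text{ odd}\mid[V]\le1\}$ for all $m$. For every $R'>R$, its fixed point satisfies
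\[
[V_m]\le2[M\cG_Rh_m]\le2[M\cG_{R'}h_m]+2[M\cG_R\Pi_{R'}h_m].
\]
Letting $m\to\infty$ and then $R'\to\infty$ shows that $[V_m]\to0$. Finally, $\cR(U_m+V_m)-r_m=\Pi_RH_m(V_m)$, to which \eqref{eq:G}, \eqref{eq:Lip} and negligibility apply.
\end{proof}

\section{Resonant frequencies via the arithmetic of the symbol}
\label{sec:freq}

Let $k^1,\dots,k^J\in\Z_*^D$ be distinct, with $J\in\{0,1,2\}$. A {\em fan} with {\em roots} $k^j$ and {\em detuning} $\delta$ is a sequence of tuples of integer vectors $p$, $x^j$, $\bar x^j$ ($1\le j\le J$), called its {\em members}, with the following properties. The sequence index is suppressed.
\begin{enumerate}[(F1)]
\item $p+x^j+\bar x^j=k^j$ for each $j$.
\item $\delta(p)\to\delta$, $\delta(x^j)\to0$ and $\delta(\bar x^j)\to0$.
\item For all $z,\alpha,\alpha^j\in\Z^D$, the {\em combination} $\zeta\doteq z+\alpha\circ p+\sum_j\alpha^j\circ x^j$ satisfies $|q(\zeta)|\to\infty$, unless $\zeta$, as a formal expression in $p$ and the $x^j$, is constant or is a reflection of $lf$ for some member $f$ and $l\in\N$.
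\end{enumerate}
By (F3) applied to $\varepsilon_i\circ f$, every coordinate of every member tends to infinity in modulus. Hence $|\zeta|\to\infty$ for every nonconstant combination. Reflecting all roots and members in the same way gives another fan.

\begin{theorem}
\label{thm:fans}
There exist $N\in\N$ and an unbounded set $\cM$ of numbers of the sign of $\lambda$ with the following properties. Given a nonempty open interval $I$, for all $M\in\cM$ with $|M|$ large enough and every class in $(\Z/N\Z)^D$:
\begin{enumerate}[(i)]
\item there is a rootless fan with detuning in $I$, and with $p\in\N^D$ in that class;
\item any one or two distinct vectors of $\N^D$ in that class are the roots of a fan with detuning in $I$.
\end{enumerate}
In addition, for every $M\in\cM$:
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item there is a rootless fan with detuning $0$, and there is $\eta_M>0$ such that every $k\in\Z_*^D$ with $|\delta(k)|<\eta_M$ is the single root of a fan with detuning $0$.
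\end{enumerate}
\end{theorem}

The proof has two cases. Call $q$ {\em rational} if all ratios $\beta_i/\beta_j$ are rational, and {\em irrational} otherwise. Multiplying $q$ and $M$ by the same positive number leaves detunings unchanged, so within this section a rational $q$ is taken to have integer coefficients.

\subsection{Generic sequences}

Let $Y$ be either $\R^D$, or the $q$-orthogonal complement $e^\perp$ of some $e\in\Z_*^D$ with $q(e)>0$. In both cases $Y$ is Lorentzian, of dimension at least three. Let $H$ be the identity component of the group of $q$-isometries that fix $Y^\perp$ pointwise. Its Lie algebra $\mathfrak h$ is simple, and it is transitive on the sphere of null lines of $Y$. Call a null vector $\nu\in Y$ {\em generic} if
\begin{enumerate}[(G1)]
\item $q(\alpha\circ\nu)\ne0$ whenever $\alpha\in\Z^D$ and the $|\alpha_i|$ are not all equal;
\item $q(z,\nu)\ne0$ for all $z\in\Z^D\setminus Y^\perp$;
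\item $\nu$ is not a multiple of a rational vector.
\end{enumerate}
By (G1), a generic vector has no zero coordinate.

Almost every null line is generic. This is clear for (G2) and (G3). If (G1) failed for some $\alpha$ on a set of positive measure, then $q(\alpha\circ\cdot)$ would vanish on the whole null cone of $Y$, and so would equal $bq$ on $Y$ for some $b\in\R$. However, a diagonal form $\sum c_i(\beta_ie_iy_i)^2$ that vanishes on $e^\perp$ has $c_i+c_j=0$ for all $i\ne j$, and is therefore zero. Thus $\alpha_i^2=b$ for all $i$, for either choice of $Y$, which is a contradiction.

A sequence $x_m\in\Z^D$ is {\em $Y$-generic} if $|x_m|\to\infty$ and $x_m/|x_m|$ tends to a generic null vector of $Y$, called its {\em direction}.

The irrational case uses the following result of Ratner \cite{Rat91}, in which the orbit closure is identified by \cite[Proposition 3.2]{Sha91}.
\begin{quote}
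{\em Let $Z\in\mathfrak{sl}_D(\R)$ be nilpotent, and let $\mathbf F$ be the smallest algebraic $\Q$-subgroup of $\mathrm{SL}_D$ containing $\exp(\R Z)$. Then, in the space of unimodular lattices, $\{\exp(tZ)\Z^D\}_{t\ge0}$ equidistributes in the closed finite volume orbit $\mathbf F(\R)^\circ\,\Z^D$.}
\end{quote}
Apart from the control of the direction, the next lemma is contained in Margulis' theorem and \cite[Theorem 1]{Gor04}.

\begin{lemma}
\label{lem:irr}
Let $q$ be irrational. Given $v\in\R^D\setminus Y^\perp$, there is a $Y$-generic sequence with $q(x_m)\to q(v)$ and, if $Y=e^\perp$, with $q(x_m,e)\to q(v,e)$.
\end{lemma}

\begin{proof}
Let $G$ be the subgroup of $\mathrm{SL}_D(\R)$ that fixes $Y^\perp$ pointwise. It is connected, defined over $\Q$, and transitive on $\R^D\setminus Y^\perp$. Its Lie algebra is $\mathfrak g=\mathfrak h\oplus\mathfrak s\oplus\mathfrak n$, where $\mathfrak s$ consists of the traceless $q$-symmetric maps of $Y$, and $\mathfrak n\doteq\mathrm{Hom}(Y,Y^\perp)$. The $\mathfrak h$-module $\mathfrak s$ is irreducible, and $\mathfrak n$ is zero or irreducible of a different dimension. Hence a subalgebra $\mathfrak f$ with $\mathfrak h\subset\mathfrak f\subset\mathfrak g$ is the sum of $\mathfrak h$ and some of $\mathfrak s$, $\mathfrak n$.

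Suppose that such an $\mathfrak f$ is defined over $\Q$. If $\mathfrak s\not\subset\mathfrak f$, the $\mathfrak f$-invariant quadratic forms on $\R^D/Y^\perp$ make up a rational line. This line is spanned by $q$ if $Y=\R^D$. Otherwise it is spanned by $q(e)q(\cdot)-q(\cdot,e)^2$, whose mixed coefficients are $-2\beta_i\beta_je_ie_j$. If $\mathfrak n\not\subset\mathfrak f$, then $e^\perp=\mathfrak f\,\R^D$ is a rational hyperplane, so $(\beta_ie_i)_i$ is a multiple of a rational vector. Each alternative makes $q$ rational. Therefore $\mathfrak f=\mathfrak g$.

Choose a null vector $\nu\in Y\setminus\{0\}$, and $\xi\in Y$ with $q(\xi)=1$ and $q(\xi,\nu)=0$. The map $Zy\doteq q(y,\nu)\xi-q(y,\xi)\nu$ lies in $\mathfrak h$, with $Z^2y=-q(y,\nu)\nu$ and $Z^3=0$. Its $H$-conjugates span $\mathfrak h$, by simplicity. So, for each of the countably many proper rational subalgebras of $\mathfrak g$, the $h\in H$ that conjugate $Z$ into it form a proper analytic subset of $H$. After replacing $(\nu,\xi)$ by $(h\nu,h\xi)$ for almost any $h$, the vector $\nu$ is generic, $q(v,\nu)\ne0$, and $\mathbf F(\R)^\circ=G$.

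Some lattice in $G\,\Z^D$ contains $v$. Hence there are $t_m\to\infty$ and $x_m\in\Z^D$ with $\exp(t_mZ)x_m\to v$. As $\exp(t_mZ)\in H$, the stated limits hold. Finally,
\[
x_m=\exp(-t_mZ)(v+o(1))=-\tfrac12t_m^2\big(q(v,\nu)\nu+o(1)\big).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:orbit}
Let $q$ be rational. Given $N\in\N$ and a nonzero $v\in Y\cap\Z^D$, there is a $Y$-generic sequence in $Y$ with $q(x_m)=q(v)$ and $x_m\equiv v\pmod N$. If $Y=\R^D$ and $v_0>0$, its direction can be any generic unit null vector $\nu$ with $\nu_0>0$.
\end{lemma}

\begin{proof}
The integer matrices in $H$ that are congruent to the identity modulo $N$ form a lattice $\Gamma$ in $H$ \cite{BHC62}. Its limit set is therefore the whole sphere of null lines, on which every $\Gamma$-orbit is dense \cite[Chapter 12]{Rtc06}. Fix a generic $\nu$. As $\R\nu$ is a limit point, the Cartan decomposition gives $h_m\in\Gamma$ with $\|h_m\|\to\infty$ such that $h_m/\|h_m\|$ tends to a map $y\mapsto-q(y,\nu')\nu$. Here $\nu'$ is a nonzero null vector in the same half of the cone as $\nu$.

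Multiplying all $h_m$ on the right by one element of $\Gamma$ moves the line $\R\nu'$ into any given open set. It can thus be arranged that $q(v,\nu')\ne0$. If $Y=\R^D$ and $v_0,\nu_0>0$, it can be arranged that $q(v,\nu')<0$, since $\beta_0v_0\nu_0'<0$ and the spatial part of $\nu'$ can be reversed. Take $x_m\doteq h_mv$.
\end{proof}

The rational case also needs one representation of $e$ as a sum of two vectors with zero detuning. It is provided by the following consequence of the theory of spinor genera \cite{Kne61,Hsi76}.
\begin{quote}
{\em Let $K$ be a nondegenerate indefinite integral lattice of rank at least three, and let the integer $E\ne0$ be represented by $K\otimes\Z_\wp$ for every prime $\wp$. If some odd prime not dividing $\det K$ divides $E$ exactly once, then $K$ represents $E$.}
\end{quote}
The last hypothesis is only needed in rank three. There it excludes spinor exceptions, for which $\Q(\sqrt{-E\det K})$ is unramified at every odd prime not dividing $\det K$.

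\begin{lemma}
\label{lem:split}
Let $q$ be rational. There exist $N\in\N$ and an unbounded set $\cM$ of integers of the sign of $\lambda$ such that, for $M\in\cM$, every $e\in\Z^D$ with $e\equiv2\varepsilon_1\pmod N$ and $q(e)>0$ is the sum of two distinct integer vectors on which $q=-M$.
\end{lemma}

\begin{proof}
Put $\Delta\doteq\prod\beta_i$, and fix a prime $\varpi\nmid2\Delta$. Choose an integer $M_0$ of the sign of $\lambda$ with
\[
M_0\equiv-\beta_1-\beta_2\pmod{8\Delta^2},\qquad M_0\equiv-\beta_1-\varpi\pmod{\varpi^2}.
\]
Put $N_1\doteq8\Delta^2\varpi^2|M_0|$ and $N\doteq2N_1$. Let $\cM$ consist of the numbers $M_0\ell$ with $\ell$ prime and $\ell\equiv1\pmod{N_1}$. Given $M$ and $e$, put
\[
f\doteq e/2\equiv\varepsilon_1\pmod{N_1},\qquad K\doteq f^\perp\cap\Z^D,\qquad E\doteq-M-q(f).
\]
Then $E\equiv\beta_2\pmod{8\Delta^2}$ and $E\equiv\varpi\pmod{\varpi^2}$. If $\xi\in K$ has $q(\xi)=E$, then $f\pm\xi$ are the required vectors. The lattice $K$ is indefinite of rank $d$, and $\varpi\nmid\det K$ because $\varpi\nmid\Delta\,q(f)$. It remains to represent $E$ at each prime $\wp$.

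Suppose that $\wp\mid2\Delta$. The vector $\xi\doteq\varepsilon_2-\beta_2f_2(\beta_1f_1)^{-1}\varepsilon_1$ lies in $K\otimes\Z_\wp$. Both $q(\xi)/\beta_2$ and $E/\beta_2$ lie in $1+8\Delta\Z_\wp$, and so are squares of units. A unit multiple of $\xi$ therefore represents $E$.

Suppose that $\wp\nmid2\Delta$. Then $K/\wp K$ is a hyperplane in the nondegenerate space $\mathbb F_\wp^D$. By Hensel's lemma, it suffices to represent $E$ modulo $\wp$ by a vector outside the radical of this hyperplane. The hyperplane contains a nondegenerate plane, which settles the case $\wp\nmid E$. If $\wp\mid E$ and $\wp\nmid q(f)$, the hyperplane is nondegenerate of dimension at least three, and hence isotropic. Otherwise $\wp$ divides both $q(f)$ and $M$. As $q(f)\equiv\beta_1\pmod{M_0}$, this forces $\wp=\ell$. By quadratic reciprocity, $\Delta$ is a square modulo $\ell$. Hence $\mathbb F_\ell^D$ has Witt index at least two, and each of its hyperplanes contains a hyperbolic plane.
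\end{proof}

\subsection{Construction of fans}

\begin{proof}[Proof of Theorem \ref{thm:fans}]
If $q$ is irrational, put $N\doteq1$ and $\cM\doteq\{M\mid M/\lambda>0\}$. Otherwise take $N$ and $\cM$ from Lemma \ref{lem:split}.

{\em Choice of $p$.} For large $|M|$, each class contains an $\R^D$-generic sequence $p$ whose detuning tends to a point of $I$, and whose direction $\nu$ satisfies
\begin{equation}
\nu_0>0,\qquad\nu_1,\dots,\nu_d<0.
\label{eq:orthant}
\end{equation}
For irrational $q$, this follows from Lemma \ref{lem:irr} and a reflection, and the limit can be any real number, for any $M$. For rational $q$, vary the coordinate $v_0>0$, or the coordinate $v_1$, of a vector $v$ in the class. The resulting values $q(v)$ of size $O(|M|)$ have gaps $O(|M|^{1/2})$. Some such $v$ thus has $\delta(v)\in I$, and Lemma \ref{lem:orbit} applies.

For (i), reflect such a sequence into $\N^D$, which permutes the classes. For (ii), take $p\equiv k^j-2\varepsilon_1\pmod N$. For (iii), assume by reflection that the root $k=k^1$ lies in $\N^D$, and take $p$ with \eqref{eq:orthant} and $\delta(p)\to0$. When $q$ is rational, this is done by putting $\eta_M\doteq1/|M|$, so that $q(k)=-M$, and applying Lemma \ref{lem:orbit} to $v=k$. The rootless fan in (iii) is obtained in the same way, since $q$ represents $-M$ by Lemma \ref{lem:split}.

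{\em Choice of $x^j$.} Put $e^j\doteq k^j-p$. By \eqref{eq:orthant}, $q(k^j,\nu)<0$, so $q(e^j)\to+\infty$. Also $e^j\in\Z_*^D$ eventually. For each such $p$, there is an $(e^j)^\perp$-generic sequence $x^j$ along which
\begin{equation}
q(x^j)\to-M,\qquad q(e^j-x^j)\to-M,\qquad\text{and hence}\quad 2q(x^j,e^j)\to q(e^j).
\label{eq:pair}
\end{equation}
For irrational $q$, apply Lemma \ref{lem:irr} to $v=\frac12e^j+\xi$, where $\xi\in(e^j)^\perp\setminus\{0\}$ is such that $q(v)=-M$. For rational $q$, write $e^j=x+\bar x$ with $x\ne\bar x$ and $q(x)=q(\bar x)=-M$. In (ii) this is Lemma \ref{lem:split}, and in (iii) the pair $(k,-p)$ serves. Apply Lemma \ref{lem:orbit} to $x-\bar x$ with modulus $2$, and replace each term $v'$ of the resulting sequence by $\frac12(e^j+v')$. Put $\bar x^j\doteq e^j-x^j$.

{\em Diagonal selection.} Enumerate the combinations that are not exempt in (F3). To form the $m$th tuple, select $p$, then $x^1$, then $x^2$, each far along its sequence, so that the detunings are within $1/m$ of their limits. It suffices to show that this also gives $|q(\zeta)|>m$ for each of the first $m$ combinations $\zeta$.

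Consider the last variable that occurs in $\zeta$. If the entries of its coefficient do not all have the same modulus, then (G1) applies. Otherwise, after reflecting $\zeta$, that coefficient is $l\one$ with $l\in\N$. If the variable is $p$, then $\zeta=z+lp$ with $z\ne0$, and (G2) applies because $q(p)$ is bounded. There remains $\zeta=\zeta'+lx^j$, with $\zeta'$ involving only earlier variables. If the value of $\zeta'$ lies outside $\R e^j$, then (G2) applies again. There are four cases.
\begin{itemize}
\item If $\zeta'$ involves $x^1$, its direction approaches that of $\alpha^1\circ\nu^1\ne0$, where $\nu^1$ is the direction of $x^1$. By (G3), this is not parallel to $e^2\in\Z_*^D$.
\item If $\zeta'=z+\alpha\circ p$ with $\alpha\notin\Z\one$, its direction approaches that of $\alpha\circ\nu$. This is not parallel to the limiting direction $-\nu$ of $e^j$.
\item If $\zeta'=z+l'e^j$ with $l'\in\Z$ and fixed $z\ne0$, then $z$ is not parallel to $\nu$, by (G3).
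\item If $\zeta'=l'e^j$, then $l'\notin\{0,-l\}$, as $\zeta$ is not exempt. By \eqref{eq:pair}, $q(\zeta)\to l'(l'+l)\,q(e^j)-l^2M$ along the sequence $x^j$.
\end{itemize}
In the first three cases, $\zeta'\notin\R e^j$ once the earlier selections are late enough. In the fourth, the limit exceeds $m$ in modulus once $p$ is late enough.
\end{proof}

\section{Residual cancellation via resonant networks}
\label{sec:net}

Fix $M\in\cM$, and define
\[
\tau\doteq(-\tfrac12)^D,\qquad\gamma\doteq6\tau,\qquad c\doteq(\tfrac32)^D-3>0.
\]
The identity $4\sin^3x=3\sin x-\sin3x$ shows that the coefficients of $\cN(\psi_\one)$ at the frequencies $\one$ and $3\cdot\one$ are $c$ and $\tau$.

\subsection{Insertion of a single fan}

A {\em profile} is a finite real sum $W=\sum_{l\ge1}a_l\psi_{l\one}$. For $\delta\in\R$, put
\[
\rho_l(W,\delta)\doteq\big(1+l^2(\delta-1)\big)a_l+\wh{\cN(W)}(l\one).
\]
Let a path $U$ and a fan be given, with a profile $W_f=\sum_la_{f,l}\psi_{l\one}$ for each member $f$. Let $\delta_f$ be the limit of $\delta(f)$, and define
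\[
w\doteq\sum_f\sum_la_{f,l}\psi_{lf},\qquad Q_j\doteq\{k^j,p,x^j,\bar x^j\},\qquad a_{k^j,l}\doteq\wh U(lk^j).
\]
The sets $Q_j$ are called {\em quartets}.

\begin{lemma}
\label{lem:insert}
Along the fan, there are paths $U_m=U+w+V_m$ with the same ends as $U$ such that $[V_m]\to0$ and
\begin{align}
\cR(U_m)=\cR(U)&+\sum_f\sum_l\rho_l(W_f,\delta_f)\,\psi_{lf}\nonumber\\
&+\gamma\sum_j\sum_{f\in Q_j}\sum_l\Big(\prod_{f'\in Q_j\setminus\{f\}}a_{f',l}\Big)\psi_{lf}+o(1),
\label{eq:insert}
\end{align}
where $\Phi(o(1))\to0$. Moreover, $|U_m-U|_s\to0$, $\wh U_m(f)\to a_{f,1}$ for each member $f$, and $\av{U_m^2}\to\av{U^2}+\sum_f\av{W_f^2}$.
\end{lemma}

\begin{proof}
A product $P$ of functions $\psi_{lf}$ is a finite linear combination of exponentials $e^{\mathrm i\zeta\cdot\theta}$, with $\zeta$ a combination as in (F3). Let $\E P$ be the sum of the terms with formally constant $\zeta$. Equivalently, $\E$ is the expectation when the phases $p\circ\theta$ and $x^j\circ\theta$ are replaced by independent uniform variables on $\T^D$, with $\bar x^j\circ\theta$ determined by (F1) and $\theta$ otherwise held fixed. Write $\simeq$ for equality up to a negligible sequence.

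{\em Reduction to expectations.} For $(v,P)=(U^2,w)$, $(U,w^2)$ or $(1,w^3)$, it is claimed that
\begin{equation}
vP\simeq v\,\E P+\sum_f\sum_{l\le l_0}\av{v\,\E(P\psi_{lf})}\,\psi_{lf},
\label{eq:reduce}
\end{equation}
where $l_0$ is three times the highest harmonic in the profiles. Put $P'\doteq P-\E P$, and note that $[vP']$ is bounded. Nonconstant combinations tend to infinity. Hence the $\psi_{lf}$ in \eqref{eq:reduce} are eventually orthonormal, and $\av{vP'\psi_{lf}}\to\av{v\,\E(P\psi_{lf})}$ by the Riemann--Lebesgue lemma. The other frequencies contribute to $\Phi(\Pi_R(vP'))$ at most
\[
C\sum_\zeta\sum_z|\av{v\,e^{-\mathrm iz\cdot\theta}}|^{1/4}.
\]
Here $\zeta$ runs over the finitely many combinations in $P'$, and $z=(z_0,n)$ runs over the integer vectors for which $|q(z+\zeta)+M|\le R$ and $z+\zeta$ is not a reflection of any $lf$ with $l\le l_0$. For each $n$, at most $CR$ values of $z_0$ occur, and by (F3) each fixed $z$ eventually ceases to occur. The sum over $z_0$ thus tends to zero, again by the Riemann--Lebesgue lemma. It is bounded by $CR\|v_{(n)}\|_\infty^{1/4}$, so dominated convergence in $n$ proves \eqref{eq:reduce}.

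{\em Products of at most three factors.} The phases of two distinct members are independent. So are those of three distinct members, unless they are $p,x^j,\bar x^j$. In that case, averaging the three sines in each coordinate gives
\[
\E(\psi_{lp}\,\psi_{l'x^j}\,\psi_{l''\bar x^j})=
\begin{cases}\tau\,\psi_{lk^j},&l=l'=l'',\\0,&\text{otherwise.}\end{cases}
\]
All other triple products have zero expectation, by oddness. With $\Sigma\doteq\sum_f\av{W_f^2}$, it follows that
\begin{gather*}
\E(U+w)^3=U^3+3\Sigma U+\gamma\sum_{j,l}a_{p,l}\,a_{x^j,l}\,a_{\bar x^j,l}\,\psi_{lk^j},\\
\av{3U^2\,\E(w\psi_{lf})}=3\av{U^2}a_{f,l},\qquad
\av{3U\,\E(w^2\psi_{lf})}=\gamma\sum_{j:\,f\in Q_j}\ \prod_{f'\in Q_j\setminus\{f\}}a_{f',l}.
\end{gather*}

{\em Products of four factors.} The expectation of such a product is even in every variable, so its mean is its coefficient at frequency zero. A frequency $\sum_f\alpha_f\circ f$ is formally zero only if
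\[
\alpha_{x^j}=\alpha_{\bar x^j},\qquad\alpha_p=\sum_j\alpha_{x^j},\qquad\sum_j\alpha_{x^j}\circ k^j=0.
\]
Suppose that some member $f$ occurs exactly once in the product, so that $\alpha_f\in\Z_*^D$. These relations then force $J=2$ and $\alpha_{x^1},\alpha_{x^2}\in\Z_*^D$. The four factors must belong to $x^1,\bar x^1,x^2,\bar x^2$. Then $\alpha_p=0$ and $k^1=k^2$, which is excluded. Thus only products in which no member occurs exactly once contribute, and
\[
\av{\E(w^3\psi_{lf})}=\wh{W_f^3}(l\one)+3(\Sigma-\av{W_f^2})a_{f,l}=\wh{\cN(W_f)}(l\one)+3\Sigma a_{f,l}.
\]

{\em Conclusion.} As $\av{(U+w)^2}\to\av{U^2}+\Sigma$, the subtraction in $\cN(U+w)$ turns $U^3+3\Sigma U$ into $\cN(U)$, and removes $3(\av{U^2}+\Sigma)w$. Also $\delta(lf)\to1+l^2(\delta_f-1)$. Hence $\cR(U+w)$ equals the main terms of \eqref{eq:insert} up to a negligible sequence, and Lemma \ref{lem:clean} provides $V_m$. The remaining limits hold because $[V_m]\to0$ and all coordinates of the members tend to infinity.
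\end{proof}

\subsection{Networks}

Repeated insertions are recorded by a finite algebraic object. A {\em network} over a path $U$ starts from finitely many roots $k\in\N^D$, with amplitudes $a_k\doteq\wh U(k)$. {\em Nodes} $f$, each with a freely chosen amplitude $a_f\in\R$ and a detuning $\delta_f$, are added by finitely many of the following moves.
\begin{enumerate}[(N1)]
\item Add one node of detuning $0$.
\item Add three nodes of detuning $0$, forming a quartet with an existing node of detuning $0$.
\item Take a fan of detuning $|\delta|\le\frac12$ whose roots are one or two of the given roots. Add a node for each member, with the detunings and quartets of that fan.
\end{enumerate}
The {\em forces} at a root $k$ and at a node $f$ are
\[
F_k\doteq\gamma\sum_{Q\ni k}\ \prod_{f'\in Q\setminus\{k\}}a_{f'},\qquad
F_f\doteq\delta_fa_f+c\,a_f^3+\gamma\sum_{Q\ni f}\ \prod_{f'\in Q\setminus\{f\}}a_{f'},
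\]
where $Q$ runs over quartets. Below, sums over $f$ run over nodes only. Networks over $U$ can be combined by identifying common roots, whose forces then add.

\begin{lemma}
\label{lem:realise}
There is $C_0$, depending only on $D$, with the following property. Given a path $U$ with $\av{U^2}\le1$, a network over $U$ with $\sum_f|a_f|\le1$, and $\eta>0$, there is a path $U'$ with the same ends such that
\begin{gather*}
\Phi\Big(\cR(U')-\cR(U)-\sum_kF_k\psi_k\Big)\le\sum_f|F_f|^{1/4}+C_0\sum_f|a_f|^{5/4}+\eta,\\
\|U'-U\|\le C_0\sum_f|a_f|+\eta,\qquad|U'-U|_s\le\eta,\\
\sum_fa_f^2-\eta\le\av{U'^2}-\av{U^2}\le2\sum_fa_f^2+\eta.
\end{gather*}
\end{lemma}

\begin{proof}
Perform the moves in order. For each, apply Lemma \ref{lem:insert} with the profiles
\[
W_f\doteq a_f\psi_\one+\frac{\tau a_f^3}{8-9\delta_f}\,\psi_{3\cdot\one},
\]
and stop at a late term of the fan. This assigns a frequency to each new node. Nodes of detuning $0$ receive frequencies with $|\delta(\cdot)|<\eta_M$, so Theorem \ref{thm:fans}(iii) supplies the fans for (N1) and (N2). There are finitely many moves. Hence the coefficients of the current path at the roots, and at the nodes already placed, can be kept as close as desired to their amplitudes. The mean square of the path stays below $4$, so all its coefficients are at most $2$ in modulus.

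With constants depending only on $D$,
\[
\rho_1(W_f,\delta_f)=\delta_fa_f+c\,a_f^3+O(|a_f|^5),\qquad\rho_l(W_f,\delta_f)=O(|a_f|^5),\quad2\le l\le9,
\]
and $\rho_l=0$ for $l>9$. Each quartet term of \eqref{eq:insert} with $l\ne1$ contains the third harmonics of two new nodes, and so is of sixth order in the new amplitudes. The leading terms with $l=1$, summed over the moves, are the forces. Subadditivity of $\Phi$ gives the first estimate. The others follow from the last assertions of Lemma \ref{lem:insert}.
\end{proof}

A node of detuning $0$ has no linear term with which to balance its force. The next lemma passes this force down a tree, along which it decays.

\begin{lemma}
\label{lem:tree}
Suppose that a node has detuning $0$, amplitude $b\ne0$, and force at most $K|b|^3$ in modulus. Given $\eta>0$, moves (N2) at this node and its descendants can make its force zero, with the new nodes satisfying $\sum|a_f|\le C_K|b|$ and $\sum|F_f|^{1/4}\le\eta$. Here $C_K$ depends only on $K$ and $D$.
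\end{lemma}

\begin{proof}
Call $F_f/a_f^3$ the {\em load} of $f$. Attach to $f$ three nodes of amplitude $\vartheta a_f$. This adds $\gamma\vartheta^3$ to the load of $f$, and each new node has load $c+\gamma/\vartheta$. In particular, a {\em leaf triple}, with $\vartheta=-\gamma/c$, has zero forces and lowers the load of $f$ by $h\doteq\gamma^4/c^3$.

To {\em process} a node, first attach the least number of leaf triples that makes its load at most $-h/2$. Then attach one more triple, with $\vartheta$ chosen to make the load zero. For this last triple $\gamma\vartheta^3\ge h/2$, so $0<\gamma/\vartheta\le2^{1/3}c$. Its three nodes thus have loads in $(c,3c)$.

Process the given node, then these three nodes, and so on. Each node after the first needs a bounded number of leaf triples, after which its load lies in $(-3h/2,-h/2]$. Since $D\ge4$, its last triple has
\[
|\vartheta|\le\big(\tfrac32\big)^{1/3}\frac{|\gamma|}c=\big(\tfrac32\big)^{1/3}\frac6{3^D-3\cdot2^D}\le\big(\tfrac32\big)^{1/3}\frac2{11}<0.21.
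\]
As $3\cdot0.21<1$, the amplitudes have sum at most $C_K|b|$ in modulus, however many generations are used. After $j$ generations, only the $3^j$ nodes next to be processed have nonzero forces, and
\[
\sum|F_f|^{1/4}\le C_K|b|^{3/4}\big(3\cdot0.21^{3/4}\big)^j.
\]
This tends to zero, because $3^4\cdot0.21^3<1$.
\end{proof}

A prescribed force can now be produced at any frequency $k$, provided that the path has a sizeable coefficient at some {\em reference} frequency $y$ in the same class.

\begin{lemma}
\label{lem:force}
Given $A>0$, there are $C,\bar\sigma>0$, depending only on $A$ and $D$, with the following property. Suppose that Theorem \ref{thm:fans}(ii) holds at $M$ for both $I=\pm(\frac14,\frac12)$. Let $U$ be a path with $\av{U^2}\le1$, and let $k,y\in\N^D$ be congruent modulo $N$, with $|\wh U(y)|\ge A/2$. Given $\eta>0$ and $r\in\R$ with $0<\sigma\doteq|r|^{1/4}\le\bar\sigma$, there is a network with roots $k,y$ such that
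\[
F_k=-r,\qquad F_y=0\ \text{ if }y\ne k,\qquad\sum_f|a_f|\le C\sigma,\qquad\sum_f|F_f|^{1/4}\le\eta.
\]
\end{lemma}

\begin{proof}
In each move (N3) below, $x^j$ and $\bar x^j$ are given amplitudes of equal modulus, with product $P_j$. The detuning has $\frac14<|\delta|<\frac12$, and its sign is at our disposal. Note that $|a_k|\le1$ and $A/2\le|a_y|\le1$. Constants implied by $\asymp$ and $O$ depend only on $A$ and $D$.

Suppose that $k=y$. Use one move (N3), with $\delta$ of the sign of $a_yr$. For small $\sigma$, the intermediate value theorem gives $a_p\asymp\sigma^2$ with
\[
\delta a_p^2+c\,a_p^4=a_yr.
\]
Define $P_1$ by $\gamma a_pP_1=-r$. Then $F_k=-r$, $F_p=0$ and $|P_1|\asymp\sigma^2$.

Suppose that $k\ne y$. Use one move (N3) with $k^1=k$, $k^2=y$ and $\delta a_kr\le0$. Put $a_p\doteq\sigma^2$, and define $P_1,P_2$ by
\[
\gamma\sigma^2P_1=-r,\qquad\gamma a_yP_2=-\sigma^2(\delta+c\,\sigma^4-a_k\operatorname{sgn}r).
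\]
Again $F_k=-r$ and $F_p=0$. For small $\sigma$, the bracket has modulus in $[\frac18,2]$, so $|P_1|\asymp|P_2|\asymp\sigma^2$. The force $\gamma\sigma^2P_2$ at $y$ has modulus $\asymp\sigma^4$. Cancel it by a second move (N3), as in the first case.

At most six nodes now have nonzero force. Each has detuning $0$, amplitude of modulus $\asymp\sigma$, and force $O(\sigma^3)$. Apply Lemma \ref{lem:tree} to each.
\end{proof}

Reference frequencies are installed using profiles that almost balance themselves.

\begin{lemma}
\label{lem:profile}
For every sufficiently small $A>0$ and every $\eta>0$, there are a profile $W$ with $a_1=A$ and $\av{W^2}\le2A^2$, and a nonempty open interval $I$, such that $\sum_l|\rho_l(W,\delta)|^{1/4}<\eta$ for all $\delta\in I$.
\end{lemma}

\begin{proof}
Consider series $V=\sum_{l\ge2}v_l\psi_{l\one}$ with the norm $\sum l^4|v_l|$, and let $n_l(V)$ be the coefficient of $\cN(\psi_\one+V)$ at $l\one$. Polynomially weighted absolutely convergent Fourier series on $\T^D$ form an algebra. Hence $V\mapsto(n_l(V))_{l\ge1}$ is bounded and Lipschitz in this norm on the unit ball. For $W=A(\psi_\one+V)$, the equations $\rho_l(W,\delta)=0$ read
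\[
\delta=-A^2n_1(V),\qquad v_l=\frac{A^2n_l(V)}{l^2(1-\delta)-1},\quad l\ge2.
\]
For small $A$ they define a contraction of the unit ball, and so have a solution $(V,\delta)$. For truncations of the resulting $W$, continuity of $(n_l)$ gives $\sum l^4|\rho_l|\to0$. Hence $\sum|\rho_l|^{1/4}\to0$, by H\"older's inequality. Fix a late truncation, and use the continuity in $\delta$ of this finite sum.
\end{proof}

\section{Application to solving the TPBVP}
\label{sec:TPBVP}

\subsection{Solution and convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $z^0,z^T,s,g,\eps$, and take $N$ and $\cM$ from Theorem \ref{thm:fans}.

{\em Constants.} Fix $A$ small enough for Lemma \ref{lem:profile}, with $2N^DA^2\le\frac18$. A single node of detuning $0$ and amplitude $\sigma$ has load $c$. After Lemma \ref{lem:tree} is applied to it, the resulting network has $\sum|a_f|\le(1+C_c)\sigma$. Put $C_1\doteq C+1+C_c$, with $C$ from Lemma \ref{lem:force}, and fix $\sigma_*>0$ such that
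\[
\sigma_*\le\bar\sigma,\qquad12C_1\sigma_*\le1,\qquad C_0C_1^{5/4}\sigma_*^{1/4}\le\tfrac18.
\]
Take $W$ and $I$ from Lemma \ref{lem:profile}, with $\eta=\sigma_*/(4N^D)$. None of these choices depends on $M$.

{\em Initial path.} Choose a finite linear combination $\tilde g$ of the $\psi_k$ with $\|\tilde g(t)-g(t)\|_{-s}<\eps/3$ on $[\eps,T-\eps]$. Choose $\chi\in C^\infty[0,T]$, equal to $1$ near $0$ and supported in $[0,\eps)$. Let $\Omega_n\in\R_{\ge0}\cup\mathrm i\R_{\ge0}$ satisfy $\Omega_n^2=\omega_n^2+M$. Define
\[
\chi_n(t)\doteq\chi(t)\operatorname{Re}e^{\mathrm i\Omega_nt},\qquad
g_M\doteq\tilde g+\sum_n\big(z_n^0\,\chi_n(t)+z_n^T\,\chi_n(T-t)\big)\varphi_n.
\]
Then $g_M$ has ends $z^0,z^T$ and equals $\tilde g$ on $[\eps,T-\eps]$, and $[g_M]$ is bounded independently of $M$. Also
\[
\ddot\chi_n+\Omega_n^2\chi_n=\operatorname{Re}\big((\ddot\chi+2\mathrm i\Omega_n\dot\chi)e^{\mathrm i\Omega_nt}\big).
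\]
As $\dot\chi\in C_c^\infty(0,T)$, five integrations by parts bound the $k_0$th sine coefficient of this function by $C(1+|\Omega_n|)(1+|\pi k_0/T-\operatorname{Re}\Omega_n|)^{-5}$. Since $z^0,z^T\in\cD$, it follows that
\[
\Phi((\Box+M)g_M)\le C|M|^{1/4},\qquad|M|\ge1.
\]
By \eqref{eq:G} and \eqref{eq:Lip}, there is $R$, independent of $M$, for which the contraction principle gives a solution of $v=-\lambda\cG_R\cN(g_M+v)$ with $[v]\le1$ and $\sup_t\|v(t)\|_{-s}<\eps/3$. The path $U\doteq(\lambda/M)^{1/2}(g_M+v)$ satisfies
\[
\cR(U)=(\lambda/M)^{1/2}M^{-1}\big((\Box+M)g_M+\lambda\Pi_R\cN(g_M+v)\big).
\]
Hence $\Phi(\cR(U))=O(|M|^{-1/8})$, while $\av{U^2}=O(|M|^{-1})$.

Now fix any $M\in\cM$ with $|M|$ so large that $\Phi(\cR(U))\le\sigma_*/4$, $\av{U^2}<\frac1{24}$ and $\mu_*\in[\frac14,\frac12]$, and that Theorem \ref{thm:fans} applies to $I$ and to $\pm(\frac14,\frac12)$. For each class modulo $N$ in turn, apply Lemma \ref{lem:insert} with the profile $W$ and a fan from Theorem \ref{thm:fans}(i). This gives a path $U^0$ with the same ends, and a reference frequency $y\in\N^D$ in each class, such that
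\[
\Phi(\cR(U^0))\le\sigma_*,\qquad\av{(U^0)^2}\le\tfrac16,\qquad\wh{U^0}(y)>\tfrac34A.
\]
Here $|U^0-U|_s$ can be made as small as desired.

{\em Iteration.} For a path $U^j$, put
\[
\mu_j\doteq\mu_*-\av{(U^j)^2},\qquad\sigma_j\doteq\min\big\{\sigma_*,\ \sqrt{\mu_j}/(3C_1)\big\}.
\]
Paths with common ends are constructed so that
\begin{equation}
\mu_j>0,\qquad\Phi(\cR(U^j))\le\sigma_j,\qquad\wh{U^j}(y)>A/2\ \text{ for every reference }y.
\label{eq:induct}
\end{equation}
This holds for $j=0$, as $\mu_0\ge\frac1{12}$ gives $\sigma_0=\sigma_*$.

Assume \eqref{eq:induct}, and write $\cR(U^j)=\sum r_k\psi_k$. Choose a finite set $S$ of frequencies with $r_k\ne0$ such that $\sum_{k\notin S}|r_k|^{1/4}\le\sigma_j/8$. For each $k\in S$, take the network of Lemma \ref{lem:force} for $r=r_k$ and the reference congruent to $k$. Combine these networks, add one node of amplitude $\sigma_j$ by (N1), and apply Lemma \ref{lem:tree} to it. With small enough tolerances, the result has $\sum_kF_k\psi_k=-\sum_{k\in S}r_k\psi_k$ and
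\[
\sum_f|a_f|\le C_1\sigma_j,\qquad\sum_fa_f^2\ge\sigma_j^2,\qquad\sum_f|F_f|^{1/4}\le\sigma_j/8.
\]
Let $U^{j+1}$ be given by Lemma \ref{lem:realise}, with a tolerance $\eta_j\le\sigma_j^2/8$ small enough to preserve the last condition in \eqref{eq:induct}. Then
\begin{gather*}
\Phi(\cR(U^{j+1}))\le\tfrac18\sigma_j+\tfrac18\sigma_j+C_0(C_1\sigma_j)^{5/4}+\eta_j\le\tfrac12\sigma_j,\\
\tfrac12\sigma_j^2\le\mu_j-\mu_{j+1}\le3C_1^2\sigma_j^2\le\tfrac13\mu_j.
\end{gather*}
Thus $\mu_{j+1}>0$ and $\sigma_{j+1}\ge\sigma_j/2$, which proves \eqref{eq:induct} for $j+1$.

{\em Convergence.} As $\mu_j$ decreases by at least $\sigma_j^2/2$ at each step, $\sigma_j=\sigma_*$ occurs only finitely often. Thereafter $\mu_j$ decays geometrically, so $\sum\sigma_j<\infty$. Since $\|U^{j+1}-U^j\|\le(C_0C_1+1)\sigma_j$, the paths converge in the algebra norm $\|\cdot\|$ to some $U^\infty$, with the same ends and with $\av{(U^\infty)^2}=\mu_*$. The residuals tend to zero uniformly, and $\cN(U^j)\to\cN(U^\infty)$ uniformly. Each spatial coefficient of $U^j$ therefore converges in $C^2$, and $\cR(U^\infty)=0$ coefficientwise.

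By \eqref{eq:target}, $u\doteq(M/\lambda)^{1/2}U^\infty$ satisfies \eqref{eq:sol} and \eqref{eq:TPBVP}. The quantity $|U^\infty-U|_s\le|U^0-U|_s+\sum\eta_j$ can be made arbitrarily small after $M$ is fixed, which gives \eqref{eq:shadow}. Finally, $\av{u^2}=(M-\kappa)/(3\lambda)$, and $M$ is any element of $\cM$ of sufficiently large modulus. The solutions so obtained are distinct, and are unbounded in $L^2$.
\end{proof}

\begin{corollary}
Let $d\ge3$ and $\lambda\ne0$. On any box, and for any $\kappa\in\R$, every positive number is the minimal period of infinitely many continuous time-periodic solutions of \eqref{eq:wave}.
\end{corollary}

\begin{proof}
Let the number be $2T$. Apply Theorem \ref{thm:main} with $z^0=z^T=0$, a constant path $g\ne0$, and $\eps$ so small that $u(t)\ne0$ on $[T/3,2T/3]$. The odd $2T$-periodic extension of $u$ solves \eqref{eq:wave} on $\R$. If it had period $2T/j$ with $j\ge2$, it would vanish at all multiples of $T/j$. One of these lies in $[T/3,2T/3]$.
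\end{proof}

\subsection{Examples}

Two examples show that Theorem \ref{thm:main} fails without the nonlinearity, and fails if finite energy is required. Both use the elementary bound
\begin{equation}
\omega_n|\sin(\omega_nT)|\le\omega_n|\omega_nT-\pi k_0|\le T|q(k)|,\qquad k=(k_0,n)\in\N^D.
\label{eq:divisor}
\end{equation}

\begin{remark}[The linear problem]
\label{rem:linear}
Let $\kappa=\lambda=0$ and $z^0=0$, so that $z_n^T=\dot u_n(0)\sin(\omega_nT)/\omega_n$. On the unit cube with $T=1$, the configuration $\varphi_{(1,2,2)}$ cannot be reached. On any box, consider the horizons for which $|\sin(\omega_nT)|<\omega_n^{-j}$ for some $n=n(j)$ with $\omega_n>j$. For each $j$ they form a dense open set. For $T$ in the intersection of these sets, sum $\omega_{n(j)}^{-j/2}\varphi_{n(j)}$ along a subsequence of distinct $n(j)$. The result is a smooth element of $\cD$ that no distributional initial velocity reaches.

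Furthermore, if $q$ is irrational, then $\inf_n\omega_n|\sin(\omega_nT)|=0$, by \eqref{eq:divisor} and Lemma \ref{lem:irr} with $v$ null. This covers all but countably many horizons. The bound asserted in \cite[Lemma 4.3]{DM19} therefore fails for these boxes when the Yosida parameter is zero. No result of \cite{DM19} is used above.
\hfill$\square$
\end{remark}

\begin{remark}[Finite energy]
Let $u$ be any weak solution of \eqref{eq:wave} with $u(0)=0$, $u\in L^\infty(0,T;H_0^1\cap L^4)$ and $\dot u\in L^\infty(0,T;L^2)$. Then $\kappa u+\lambda u^3$ is bounded in $W_0^{1,1}(X)$, so its $n$th coefficient is $O(\omega_n^{-1})$. Duhamel's formula gives
\[
u_n(T)=\omega_n^{-1}\sin(\omega_nT)\,\dot u_n(0)+O(\omega_n^{-2}).
\]
By Theorem \ref{thm:fans}(i) and \eqref{eq:divisor}, $\omega_n|\sin(\omega_nT)|$ is bounded along an infinite sequence of $n$ that does not depend on $u$. Along it, $u_n(T)=O(\omega_n^{-2})$. The sum of $\omega_n^{-3/2}\varphi_n$ over a lacunary subsequence lies in $\cD\subset H_0^1(X)$ and violates this bound. So, on every horizon, some end configurations covered by Theorem \ref{thm:main} are joined by no solution of bounded energy.
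\hfill$\square$
\end{remark}

\section{Conclusions}
\label{sec:conc}

On rectangular boxes of dimension at least three, a cubic nonlinearity of either sign removes the arithmetic obstruction to the TPBVP. Any two configurations in $\cD$ are joined, in any prescribed time, by infinitely many continuous solutions. The restriction $d\ge3$ is used in Section \ref{sec:freq}, where $e^\perp$ must have dimension at least three, and in Lemma \ref{lem:tree}. The argument does not cover dimensions one and two, other domains, or other nonlinearities. It also leaves open whether smooth end configurations can be joined by a smooth solution on every horizon.

\end{document}
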